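# On the complexity of minimal structured perturbations that stabilize gyroscopic systems and $H$-even matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an $H$-even matrix polynomial stable if it is regular and all its finite eigenvalues are purely imaginary. We study the smallest $H$-even perturbation that makes a given polynomial stable, a problem posed by Adhikari and Alam. First, we show that for every fixed degree, in both the spectral and the Frobenius norm, the size of this perturbation is NP-hard to approximate within a factor $2^{n^c}$. Here $n$ is the order of the matrices and $c$ is any constant. More precisely, for fixed $1/2<\alpha<1$ and with $\epsilon$ part of the input, it is NP-hard to distinguish distance at most $\epsilon$ from distance greater than $\epsilon^\alpha$. This holds already for real gyroscopic systems with identity mass matrix and for real Hamiltonian matrices. Next, for complex polynomials of fixed degree at least three and the spectral norm, we show that the exact problem is complete for the existential theory of the reals. Moreover, every nonempty intersection of a sphere with rational quadrics occurs, up to homeomorphism, as a set of minimal perturbations. Finally, for complex pencils and the Frobenius norm, we prove these last two statements for the opposite problem of removing all eigenvalues from the imaginary axis, infinity included.

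**Keywords.** Structured matrix polynomial, gyroscopic system, Hamiltonian matrix, structured distance problem, NP-hardness, existential theory of the reals.

**AMS subject classifications.** 65F15, 15A18, 15A22, 68Q17, 70J25

## 1. Introduction

Let $P(z)=\sum_{j=0}^m z^jA_j$ with $A_j\in\mathbb C^{n\times n}$. The polynomial $P$ is $H$-even if $A_j^H=(-1)^jA_j$ for all $j$, and its spectrum is then symmetric about the imaginary axis. Hence the equation $P(d/dt)x=0$ can be free of exponentially growing solutions only if every finite eigenvalue lies on that axis. We call $P$ *stable* if $P(z)$ is nonsingular for all $z\notin i\mathbb R$. The principal example is a gyroscopic system
$$M\ddot x+G\dot x+Kx=0,$$
with real matrices $M=M^T\succ0$, $G=-G^T$ and $K=K^T$; see [16]. Linear Hamiltonian systems give examples of degree one.

Adhikari and Alam [1] determined structured backward errors of approximate eigenpairs of such polynomials. They also proved that the structured and unstructured pseudospectra agree on the imaginary axis, so that the cost of creating one prescribed imaginary eigenvalue is a scaled singular value. Their paper ends with two problems for which they expected these results to be the main tools. In both, modelling errors have destroyed a spectral property, and one seeks a minimal $H$-even perturbation that restores it.

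* **Stabilization.** Move all eigenvalues onto the imaginary axis.
* **Removal.** Move all eigenvalues off the imaginary axis.

The structured backward error of a single eigenvalue has since been determined off the axis as well [5]. For Hamiltonian matrices there is a local perturbation theory of imaginary eigenvalues [12]. For the removal problem there are constructive upper bounds [3] and methods based on low rank differential equations [9]. Local optimization has also been applied to unstructured problems in which the whole spectrum is confined to a prescribed set [13]; see [14] for a survey. These methods do not guarantee a globally minimal perturbation in polynomial time.

Hardness results are known for related problems in control. Stabilization by static output feedback is NP-hard with bounds on the gains [4] and, as was proved recently, without them [2, 11]. In those problems the admissible perturbations belong to a subspace specified by the input, and the reductions encode constraints in that subspace. No such subspace is available here, since every entry of every coefficient may change, subject only to symmetry. We are not aware of a published complexity result for either problem of [1]. Our contributions are as follows.

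First, we show that the stabilization problem is NP-hard even to approximate (Theorem 3.1). This holds for every fixed degree and for both norms of [1]. In particular, suppose that a real gyroscopic system is known to lie within $\epsilon$ of a stable one, and fix $\alpha>1/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm can always find a stable system within $\epsilon^\alpha$ of it.

Second, we determine the exact complexity of stabilization for complex polynomials of fixed degree $m\ge3$ in the spectral norm (Theorem 4.1). The problem is $\exists\mathbb R$-complete, that is, as hard as deciding whether a system of polynomial equations has a real solution. It is already this hard to decide whether the distance equals the backward error of the approximate eigenvalue $0$.

Finally, we prove that the removal problem is $\exists\mathbb R$-complete for complex pencils in the Frobenius norm, with infinity counted as a point of the axis (Theorem 5.2).

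We test different constraints at separated frequencies and compare zeros by Rouché's theorem. Löfberg [11] uses this device for output feedback. The additional work here is to pass from feedback to unrestricted structured perturbations. In section 3 we use the familiar sensitivity of long Jordan chains to magnify a few directions of the perturbation. In section 4 we use the equality case of the pseudospectral bound to determine all other directions exactly.

Section 2 fixes the notation and introduces the blocks from which our examples are built. Sections 3 and 4 treat the approximate and the exact stabilization problem, and section 5 treats the removal problem.

## 2. Structured polynomials and structured distances

We write $\|\cdot\|$ for the spectral norm. Following [1], for $M\in\{2,F\}$ we set
$$|\!|\!|P|\!|\!|_M:=\Big(\sum_{j=0}^m\|A_j\|_M^2\Big)^{1/2}.$$
The Cauchy–Schwarz inequality gives
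$$\|P(z)\|\le(1-|z|^2)^{-1/2}\,|\!|\!|P|\!|\!|_2\qquad(|z|<1).\tag{1}$$

Let $\mathcal S$ be the set of stable $H$-even polynomials of degree at most $m$. For an $H$-even polynomial $P$ of degree $m$, define
$$\operatorname{dist}_M(P,\mathcal S):=\inf\{|\!|\!|\Delta P|\!|\!|_M: P+\Delta P\in\mathcal S\}.$$
A *minimal perturbation* is a perturbation of this norm that takes $P$ into the closure $\overline{\mathcal S}$.

The substitution $z=i\omega$ is an isometry from $H$-even polynomials onto Hermitian polynomials. We call a Hermitian polynomial stable if it is nonsingular at every non-real point. More generally, a matrix function is called Hermitian if its values at real points are Hermitian. A function analytic on a closed set is understood to be analytic in a neighbourhood of it. All input data have rational real and imaginary parts.

We use Rouché's theorem in the following form. If $A$ and $E$ are analytic on a closed disc, and $A+\tau E$ is nonsingular on its boundary for $0\le\tau\le1$, then $\det A$ and $\det(A+E)$ have equally many zeros inside.

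Fix a dimension $d$. A *block* $\beta$ consists of real numbers $\theta_\beta$, $w_\beta>0$ and $c_\beta\ge0$, a matrix $G_\beta=G_\beta^H=G_\beta^{-1}$, and a matrix $B_\beta$ with $d$ columns and as many rows as $G_\beta$. Set
$$q_\beta(s):=\Big(\frac{s-\theta_\beta}{w_\beta}\Big)^2+c_\beta .$$
Given a finite family of blocks, let $B$ be obtained by stacking the matrices $B_\beta$, and define
$$Q(s):=\operatorname{diag}(q_\beta(s)G_\beta),\qquad 
\Phi(s):=B^HQ(s)^{-1}B=\sum_\beta\frac{B_\beta^HG_\beta B_\beta}{q_\beta(s)}.$$
For every $d\times d$ matrix $X$ we have
$$\det(Q(s)-BXB^H)=\det Q(s)\,\det(I-X\Phi(s)).\tag{2}$$

Put $C:=\operatorname{diag}(c_\beta G_\beta)$, $\Theta:=\operatorname{diag}(\theta_\beta I)$ and $\Omega:=\operatorname{diag}(w_\beta^2G_\beta)$, and let
$$D(s):=\begin{bmatrix}C&sI-\Theta\\ sI-\Theta&-\Omega\end{bmatrix},\qquad \widehat B:=\begin{bmatrix}B\\0\end{bmatrix}.\tag{3}$$
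The Schur complement of $-\Omega$ in $D(s)-\widehat BX\widehat B^H$ is $Q(s)-BXB^H$. Thus the determinants of these two matrices differ by a nonzero constant factor.

## 3. Approximation of the distance to stability

By a *formula* we mean a list of clauses, each consisting of three distinct Boolean variables. It is *satisfiable* if some assignment makes exactly one variable in each clause true. Deciding satisfiability is NP-complete [7, Problem LO4]. We denote the length of the formula by $N$ and set $J:=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$.

**Theorem 3.1.** *Fix $m\ge1$ and $1/2<\alpha<1$. There are a polynomial $\pi$ and a polynomial time algorithm with the following property. Given a formula and a rational number $0<\epsilon\le1/\pi(N)$, the algorithm returns a real $H$-even polynomial $P$ of degree $m$, with leading coefficient $J(-J)^{m-1}$, such that:*

1. *If the formula is satisfiable, then $P+\Delta P\in\mathcal S$ for some real $H$-even $\Delta P$ of degree less than $m$ with $|\!|\!|\Delta P|\!|\!|_F\le\epsilon$.*
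2. *If the formula is not satisfiable, then $\operatorname{dist}_2(P,\mathcal S)>\epsilon^\alpha$.*

*The order $n$ of $P$ is at most $\pi(N)$ and does not depend on $\epsilon$. The norm $|\!|\!|P|\!|\!|_2$ is bounded in terms of $m$ alone. The numerators and denominators of the entries are bounded by a polynomial in $N$ and $1/\epsilon$.*

For $m=2$ we obtain a gyroscopic polynomial $z^2I+zG+K$. For $m=1$ we obtain $zJ+S$ with $S=S^T$, whose eigenvalues are those of the Hamiltonian matrix $JS$.

**Corollary 3.2.** *Fix $m\ge1$, $M\in\{2,F\}$ and $c>0$. It is NP-hard to approximate $\operatorname{dist}_M(P,\mathcal S)$ within a factor $2^{n^c}$, and strongly NP-hard to approximate it within a factor $n^c$. This remains true if the perturbations must be real, or must leave the leading coefficient unchanged, or both. In particular, it holds for real Hamiltonian matrices and for real gyroscopic systems with identity mass matrix.*

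**Proof:** Each of these distances is at most $\epsilon$ in case 1 and exceeds $\epsilon^\alpha$ in case 2. An approximation within a factor $\kappa$ separates the cases if $\epsilon^{1-\alpha}\le\kappa^{-2}$. For $\kappa=2^{n^c}$ a suitable $\epsilon$ has polynomially many digits. For $\kappa=n^c$ we can take $1/\epsilon$ polynomially bounded. ∎

The rest of this section proves Theorem 3.1. We fix an integer $\ell\ge1$ with
$$\frac{\ell+1}{2\ell+1}<\alpha .\tag{4}$$
Throughout the section, the constants in $O(\cdot)$ are bounded by polynomials in $N$. These polynomials may depend on $\ell$ and $m$.

### 3.1 Two auxiliary results

Number the variables of the formula $2,\ldots,d$. Set $\gamma:=1/(200d)$ and $G_0:=\begin{bmatrix}0&1\\1&0\end{bmatrix}$.

**Lemma 3.3.** *One can construct in polynomial time matrices $B_1,\ldots,B_r\in\mathbb C^{2\times d}$ with $\|B_j\|\le1$ such that the matrices $V_j:=B_j^HG_0B_j$ have the following properties.*

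1. *If the formula is satisfiable, there is a vector $x$ with entries $\pm d^{-1/2}$ such that $x^HV_jx=0$ for all $j$.*
2. *Otherwise, for every unit vector $x\in\mathbb C^d$ there is a $j$ with $x^HV_jx\le-\gamma$.*

**Proof:** We specify $B_j$ by writing $B_jx=\frac14(f(x),g(x))^T$, so that $x^HV_jx=\frac18\operatorname{Re}(\overline{f(x)}g(x))$. For each variable $a$ take the four pairs
$$f=x_a+x_1,\qquad g=i^k(x_a-x_1),\qquad k=0,1,2,3.$$
For each clause $\{a,b,c\}$ take $f=-g=x_1+x_a+x_b+x_c$.

Given a satisfying assignment, let $x_1=d^{-1/2}$, and let $x_a=\pm d^{-1/2}$ with the positive sign for true variables. All the forms then vanish.

Now let the formula be unsatisfiable, and suppose that a unit vector satisfies $x^HV_jx>-\gamma$ for all $j$. Put $\delta:=4\sqrt\gamma$. The four forms of the variable $a$ give $|x_a+x_1||x_a-x_1|<8\sqrt2\,\gamma<\delta^2$. Hence $|x_a-\sigma_ax_1|<\delta$ for some sign $\sigma_a$. The form of a clause gives $|x_1+x_a+x_b+x_c|<\delta$.

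Some clause has $|1+\sigma_a+\sigma_b+\sigma_c|\ge2$, and so $|x_1|<2\delta$. Every entry of $x$ therefore has modulus less than $3\delta$. This gives $1<9d\delta^2=144d\gamma<1$, a contradiction. ∎

**Lemma 3.4.** *Let $G=G^H=G^{-1}$ and $Y=Y^H$ be of order $k$, with $\|Y\|\le1$. Assume that $G=I$ or $Y\succeq0$, and that $GY$ has an eigenvalue at most $-\delta<0$. If $E$ is analytic on $|\zeta|\le2$ and $\|E(\zeta)\|<\delta^2/(10k)$ there, then $\zeta^2G-Y+E(\zeta)$ is singular at a non-real point of this disc.*

**Proof:** The eigenvalues of $GY$ lie in $[-1,1]$, since for $Y\succeq0$ they are those of $Y^{1/2}GY^{1/2}$. Choose $u_1\in[-\delta,-\delta/2]$ at distance at least $\delta/(4k)$ from all of them. The disc with diameter $[-2,u_1]$ contains an eigenvalue. Every point $u$ of its boundary has $|u|\ge\delta/2$ and is at distance at least $\delta/(4k)$ from the spectrum.

On this boundary $\|(uG-Y)^{-1}\|\le10k/\delta^2$. This is immediate if $G=I$. If $Y\succeq0$, it follows from
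$$(uI-GY)^{-1}=u^{-1}\big(I+GY^{1/2}(uI-Y^{1/2}GY^{1/2})^{-1}Y^{1/2}\big).$$
On the disc, $\zeta=i\sqrt{-u}$ is analytic and non-real, and $|\zeta|\le\sqrt2$. Rouché's theorem in the variable $u$ gives the result. ∎

### 3.2 Perturbations of feedback type

We first consider $Q-BXB^H$. In the application, $X$ will depend on $s$ and may be very large, and we shall know only a bound on its degree. We therefore repeat the tests at so many frequencies that $X$ is effectively constant near one of them.

Let $t$ be the reciprocal of a large integer, and set
$$\nu:=2d\ell^2,\qquad R:=(d+1)(d^2+1)d\nu+1.$$
We call $2/t,4/t,\ldots,2R/t$ the *centres*. For each centre $b$ take one background block. For each centre $b$ and each $k=2,\ldots,d+2$ take a *group* consisting of the other $r+2$ blocks in Table 1. The number of blocks does not depend on $t$.

| block | $\theta_\beta$ | $w_\beta$ | $c_\beta$ | $G_\beta$ | $B_\beta$ |
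|---|---|---|---|---|---|
| background | $b$ | $1$ | $0$ | $I_d$ | $I_d$ |
| sign | $b+k$ | $t^2$ | $0$ | $I_d$ | $I_d$ |
| size | $b+k+t$ | $t^2$ | $1/(2d)$ | $1$ | $e_1^T$ |
| form $j$, $1\le j\le r$ | $b+k+(j+1)t$ | $t^2$ | $0$ | $G_0$ | $B_j$ |

*Table 1: The blocks associated with a formula.*

Let $\mathcal D$ be the union of the discs $|s-b|\le d+3$ about the centres. Define
$$a_j:=-j/t^2\quad(j=1,\ldots,\ell),\qquad p(s):=\prod_{j=1}^\ell(1-s/a_j)^2.$$
Then $p(s)=1+O(t)$ on $\mathcal D$.

**Proposition 3.5.** *There is a polynomial $\pi_1$ such that the following hold for $t\le1/\pi_1(N)$.*

1. *If the formula is satisfiable and $x$ is as in Lemma 3.3, then $p^d\det(Q-Bxx^HB^H/p)$ is a nonzero polynomial with only real zeros.*
2. *Suppose that the formula is not satisfiable. Let $X=U/u$ be Hermitian, where $U$ is a $d\times d$ matrix polynomial, $u$ is a scalar polynomial without zeros in $\mathcal D$, and both have degree at most $\nu$. Let $E$ be analytic on $\mathcal D$ with $\|E\|\le t$. Then $Q-BXB^H+E$ is singular at a non-real point of $\mathcal D$.*

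**Proof:** *Part 1.* Set $\varphi:=x^H\Phi x$ and $\psi:=p-\varphi$. By (2), the function in question is $p^{d-1}\psi\det Q$. The form blocks contribute nothing to $\varphi$. Let $\mathcal I$ be the set of all other blocks. Then
$$\Psi:=\psi\prod_{\beta\in\mathcal I}q_\beta$$
is a real polynomial of degree $2\ell+2|\mathcal I|$. Only the size blocks have $q_\beta$ with non-real zeros, and these blocks have order one. Hence $p^{d-1}\psi\det Q$ is the product of $\Psi$ and a polynomial with real zeros. It suffices to find $2\ell+2|\mathcal I|$ real zeros of $\psi$.

For real $\zeta$ we have the following expansions:
$$\begin{aligned}
\psi(b+\zeta)&=1-\zeta^{-2}+O(t),&&\tfrac12\le|\zeta|\le\tfrac32,\\
\psi(b+k+t^2\zeta)&=1-k^{-2}-\zeta^{-2}+O(t),&&\tfrac12\le|\zeta|\le2,\\
\psi(b+k+t+t^2\zeta)&=1-k^{-2}-(d\zeta^2+\tfrac12)^{-1}+O(t),&&0\le|\zeta|\le2 .
\end{aligned}$$
In each line $\psi$ has no pole in the indicated range. The main term is at most $-1$ at the smallest value of $|\zeta|$ and at least $1/2$ at the largest. For small $t$ this gives two zeros for each block of $\mathcal I$.

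Finally, $\psi(a_j)=-\varphi(a_j)<0$. At the points $a_j\pm1/(2t^2)$, the value of $p$ is bounded below by a positive number depending only on $\ell$, whereas $\varphi=O(t^4)$. This gives $2\ell$ further zeros. All the zeros found lie in disjoint open intervals, which proves part 1.

*Part 2.* We begin by choosing a group. For $k=2,\ldots,d+2$ consider
$$Y_k:=X(I-k^{-2}X)^{-1}=\frac{U\operatorname{adj}(uI-k^{-2}U)}{\det(uI-k^{-2}U)}.$$
The denominators and the entries of the numerators on the right form a list of $(d+1)(d^2+1)$ polynomials of degree at most $d\nu$. Those that do not vanish identically have fewer than $R$ zeros in all. Hence there is a centre $b$ whose distance from all these zeros is at least $1/t$. Each polynomial $f$ in the list then satisfies $f(s)=f(b)(1+O(t))$ for $|s-b|\le d+3$.

The Hermitian matrix $X(b)$ has $d$ eigenvalues, so we can choose $k$ such that $k^2$ is at distance at least $2$ from all of them. Then $Y:=Y_k(b)$ is defined and Hermitian, and $\|Y\|\le k^2(1+k^2/2)\le(d+2)^4$. It follows that $I-k^{-2}X(s)$ is nonsingular and
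$$Y_k(s)=Y+O(t)\qquad\text{for }|s-b|\le d+3.\tag{5}$$

Next we reduce the problem to a single block. Let $\beta$ belong to the group $(b,k)$, and let $s=\theta_\beta+t^2\zeta$ with $|\zeta|\le2(d+2)^2$. Use the subscript $*$ for all the remaining blocks together. The background block at $b$ contributes $k^{-2}I+O(t)$ to $\Phi(s)$, and each other remaining block contributes $O(t^2)$. Moreover, $\|Q_*^{-1}\|\le1$. Thus $Q_*':=Q_*+E_{**}$ is nonsingular, and
$$\Gamma:=B_*^H(Q_*')^{-1}B_*=k^{-2}I+O(t).$$

Use $Q_*'$ to eliminate the off-diagonal blocks of $Q+E$. The same row and column operations take $Q+E-BXB^H$ to
$$\begin{bmatrix}Q_\beta'&0\\0&Q_*'\end{bmatrix}-\begin{bmatrix}B'\\B_*\end{bmatrix}X\begin{bmatrix}B''&B_*^H\end{bmatrix},\tag{6}$$
where $Q_\beta'=q_\beta G_\beta+O(t)$, $B'=B_\beta+O(t)$ and $B''=B_\beta^H+O(t)$. The factorization
$$I-X\Gamma=(I-k^{-2}X)\big(I-Y_k(\Gamma-k^{-2}I)\big)$$
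and (5) show that $I-X\Gamma$ is nonsingular and that $(I-X\Gamma)^{-1}X=Y+O(t)$. No bound on $X$ is needed for this. Hence the trailing block of (6) is nonsingular, and its Schur complement is
$$Q_\beta'-B'(I-X\Gamma)^{-1}XB''=(\zeta^2+c_\beta)G_\beta-B_\beta YB_\beta^H+O(t),\tag{7}$$
with an analytic remainder.

It remains to choose $\beta$ so that (7) is singular at a non-real $\zeta$. Put $\xi:=\|Y\|$ and $\delta:=\gamma^2/40$. We distinguish three cases.

(a) Suppose that $\xi\le1/(4d)$. For the size block, (7) equals $\zeta^2-y+O(t)$ with $-3/(4d)\le y\le-1/(4d)$. Lemma 3.4 applies.

(b) Suppose that $\xi>1/(4d)$ and that $Y/\xi$ has an eigenvalue at most $-\delta$. Take the sign block, divide (7) by $\xi$, and use $\zeta/\sqrt\xi$ as the variable. Lemma 3.4 applies with $G=I$.

(c) In the remaining case let $Y_+$ be the positive part of $Y/\xi$. Then $\|Y/\xi-Y_+\|\le\delta$, and $Y_+x=x$ for some unit vector $x$. By Lemma 3.3 we have $x^HV_jx\le-\gamma$ for some $j$. Consequently $Y_+^{1/2}V_jY_+^{1/2}$ has an eigenvalue at most $-\gamma$, and so does $G_0B_jY_+B_j^H$. Take the block of form $j$ and rescale as in (b). Then (7) becomes $\zeta^2G_0-B_jY_+B_j^H$ plus a remainder of norm at most $\delta+O(t)<\gamma^2/20$. Lemma 3.4 applies again.

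Every smallness condition on $t$ used above holds once $1/t$ exceeds a suitable polynomial in $N$. ∎

### 3.3 Arbitrary Hermitian perturbations

We now fix $t=1/\pi_1(N)$, where $\pi_1$ is taken to have integer coefficients. From here on, the constants in $O(\cdot)$ may involve $1/t$.

Let $0<h\le1$. Let $A$ be the block lower bidiagonal matrix with diagonal blocks $ha_1I_d,\ldots,ha_\ell I_d$ and subdiagonal blocks $I_d$. Let $E_1$ and $E_\ell$ be the first and last block columns of $I_{\ell d}$. With $D$ and $\widehat B$ as in (3), set
$$Z(\omega):=\begin{bmatrix}0&\omega I-A^T\\ \omega I-A&0\end{bmatrix},\quad F:=\begin{bmatrix}0\\E_1\end{bmatrix},\quad 
L(\omega):=\begin{bmatrix}Z(\omega)&F\widehat B^H\\ \widehat BF^H&hD(\omega/h)\end{bmatrix}.$$
Then $L(\omega)=\omega L_1+L_0$ is a Hermitian pencil, $L_1$ is a symmetric permutation matrix, and $\|L_0\|=O(1)$.

**Proposition 3.6.** *There is a polynomial $\pi_2$ such that the following hold for $h\le1/\pi_2(N)$.*

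1. *If the formula is satisfiable, then $L+\Delta$ is stable for a constant Hermitian matrix $\Delta$ with $\|\Delta\|_F\le\pi_2(N)h^{2\ell+1}$.*
2. *Suppose that the formula is not satisfiable. If $\Delta$ is Hermitian and analytic on $|\omega|\le1$, with $\|\Delta(\omega)\|\le h^{\ell+1}/\pi_2(N)$ there, then $L+\Delta$ is singular at a non-real point of this disc.*

**Proof:** Write $\omega=hs$.

*Part 1.* Let $\rho:=h^{2\ell+1}\prod_ja_j^2$. Subtract $\rho E_\ell xx^HE_\ell^T$ from the upper left block of $Z$, and call the result $\widetilde Z$. This defines a perturbation $\Delta$ of Frobenius norm $\rho$. Since
$$E_\ell^T(\omega I-A)^{-1}E_1=h^{-\ell}\prod_j(s-a_j)^{-1}I,$$
block inversion gives
$$F^H\widetilde Z^{-1}F=\rho\,E_1^T(\omega I-A^T)^{-1}E_\ell xx^HE_\ell^T(\omega I-A)^{-1}E_1=\frac{h\,xx^H}{p(s)}.$$
Also, $\det\widetilde Z$ is a nonzero constant multiple of $p^d$. Taking Schur complements, we find that $\det(L+\Delta)$ is a nonzero constant multiple of the polynomial in part 1 of Proposition 3.5.

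*Part 2.* Assume that $\|\Delta(\omega)\|\le\eta:=\delta h^{\ell+1}$, where $\delta$ is to be chosen. Let $s\in\mathcal D$, and take $h$ so small that $|hs|\le1/2$ on $\mathcal D$. Since $|s-a_j|\ge1$, we have $\|Z(hs)^{-1}\|\le\ell h^{-\ell}$.

Let $\Delta_Z$ be the block of $\Delta$ in the position of $Z$, and let $\Delta^0$ be its Taylor polynomial of degree $\ell-1$ at zero. Cauchy's estimates give $\|\Delta^0(hs)\|\le2\eta$ and $\|\Delta_Z(hs)-\Delta^0(hs)\|=O(\eta h^\ell)$. For small $\delta$, both $Z+\Delta_Z$ and $Z+\Delta^0$ therefore have inverses of norm $O(h^{-\ell})$. These inverses differ by $O(\eta h^{-\ell})$. Define
$$X(s):=h^{-1}F^H\big(Z(hs)+\Delta^0(hs)\big)^{-1}F.$$
The polynomial $Z+\Delta^0$ is Hermitian, of order $2d\ell$ and degree at most $\ell$. By Cramer's rule, $X$ satisfies the hypotheses of part 2 of Proposition 3.5.

The Schur complement of $Z+\Delta_Z$ in $L+\Delta$ equals
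$$hD(s)-h\widehat BX(s)\widehat B^H+O(\eta h^{-\ell})=h\big(D(s)-\widehat BX(s)\widehat B^H+O(\delta)\big).$$
Divide by $h$ and eliminate the trailing block $-\Omega+O(\delta)$. As $X$ occurs only in the leading block, the result is $Q-BXB^H+E$, where $E$ is analytic on $\mathcal D$ and $\|E\|=O(\delta)$. An inverse polynomial choice of $\delta$ gives $\|E\|\le t$, and Proposition 3.5 completes the proof. ∎

### 3.4 Real polynomials of arbitrary degree

**Proof of Theorem 3.1:** We first make the pencil real. Choose an integer $\mu=O(1)$ with $\mu\ge\|L_0\|$, and put $L_0':=L_0-(\mu+1)L_1$. For a complex square matrix $W$ write
$$\mathcal R(W):=\begin{bmatrix}\operatorname{Re}W&-\operatorname{Im}W\\ \operatorname{Im}W&\operatorname{Re}W\end{bmatrix}.$$
A fixed unitary similarity takes $\mathcal R(W)$ to $\operatorname{diag}(W,\overline W)$. Define
$$\lambda:=16(\mu+1),\qquad T:=\operatorname{diag}(I,L_1),\qquad S:=\lambda^{-1}T\mathcal R(L_0')T,\qquad \mathcal L(z):=zJ+S.$$
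Then $S$ is real symmetric with $\|S\|\le1/8$, and $J=T\mathcal R(-iL_1)T$. At the point $z=i(\mu+1+\omega)/\lambda$, a fixed unitary similarity therefore takes $\lambda\mathcal L(z)$ to
$$\operatorname{diag}\big(L(\omega),\ \overline{L_0}-(2\mu+2+\omega)L_1\big).\tag{8}$$
For $|\omega|\le1$ we have $|z|\le1/4$, and the second block of (8) has an inverse of norm at most $1$.

The required polynomial is
$$P(z):=\mathcal L(z)\,(I-\mathcal L(z))^{m-1}.$$
It is real and $H$-even, with leading coefficient $J(-J)^{m-1}$.

Suppose that the formula is satisfiable. Take $\Delta$ from Proposition 3.6 and set $\Delta S:=\lambda^{-1}T\mathcal R(\Delta)T$. Both blocks of (8) have only real eigenvalues after $L_0$ is replaced by $L_0+\Delta$. Hence $\widetilde{\mathcal L}:=\mathcal L+\Delta S$ is stable.

For small $h$ we have $\|S+\Delta S\|\le1/4$. If $(I-\widetilde{\mathcal L}(z))v=0$ with $v\neq0$, then
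$$z\,v^HJv=v^H(I-S-\Delta S)v>0,$$
so $z$ is purely imaginary. Thus $\widetilde P:=\widetilde{\mathcal L}(I-\widetilde{\mathcal L})^{m-1}$ is stable. It has the same leading coefficient as $P$, and $|\!|\!|\widetilde P-P|\!|\!|_F=O(h^{2\ell+1})$.

Suppose now that the formula is not satisfiable, and let $\Delta P$ be any $H$-even perturbation. On $|z|\le1/4$ we have $\|\mathcal L(z)\|<1/2$. The binomial series therefore defines an analytic function $W(z):=(I-\mathcal L(z))^{-(m-1)/2}$. It is nonsingular, Hermitian on the imaginary axis, and satisfies
$$W(P+\Delta P)W=\mathcal L+W\Delta P\,W.$$
By (1), the last term has norm at most $2^m|\!|\!|\Delta P|\!|\!|_2$.

Pass to the form (8). If $\Delta P$ is small, we may eliminate the second block. We obtain $L+\Delta$, where $\Delta$ is Hermitian and analytic on $|\omega|\le1$ and has norm $O(|\!|\!|\Delta P|\!|\!|_2)$. By Proposition 3.6, $P+\Delta P$ is not stable if this norm is at most $h^{\ell+1}/\pi_2(N)$.

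We have thus found a polynomial $\pi_3$ such that, for $h\le1/\pi_3(N)$, the two cases give respectively
$$|\!|\!|\widetilde P-P|\!|\!|_F\le\pi_3(N)h^{2\ell+1}\qquad\text{and}\qquad \operatorname{dist}_2(P,\mathcal S)\ge h^{\ell+1}/\pi_3(N).$$
Let $h$ be the largest reciprocal of an integer with $\pi_3(N)h^{2\ell+1}\le\epsilon/2$. The lower bound is then at least $\epsilon^{(\ell+1)/(2\ell+1)}$ divided by a polynomial in $N$. By (4), it exceeds $\epsilon^\alpha$ whenever $\epsilon\le1/\pi(N)$, for a suitable polynomial $\pi$. The assertions about the size of $P$ and the running time follow from the explicit construction. ∎

**Remark 3.7.** For $m\le2$ the theorem also holds if stability is taken to mean that all solutions of the differential equation are bounded. Indeed, the stable pencil $L+\Delta$ is congruent to a direct sum of blocks $\pm\Pi((\omega-\omega_0)I-U)$, where $\omega_0$ is real, $\Pi$ is the reversal matrix and $U$ is a nilpotent Jordan block [8, Chapter 5]. Replacing $U$ by $U+\delta U^T$, with $\delta>0$ arbitrarily small, keeps the pencil Hermitian and makes its eigenvalues real and semisimple. The same then holds for $\widetilde{\mathcal L}$ on the imaginary axis. The eigenvalues of $I-\widetilde{\mathcal L}$ are semisimple because $I-S-\Delta S\succ0$. They have modulus at least $3/4$, whereas those of $\widetilde{\mathcal L}$ have modulus at most $1/4$. Hence all eigenvalues of $\widetilde P$ are semisimple.

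## 4. Minimal stabilizing perturbations

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding an existential sentence over the reals. It contains NP. Deciding whether rational polynomials of degree at most two have a common zero in the closed unit ball is $\exists\mathbb R$-complete [15, section 3]. After adding a slack variable, the same is true of deciding whether a set
$$\mathcal V=\{y\in\mathbb R^{d-1}:\|y\|=1,\ f_1(y)=\cdots=f_k(y)=0\}\tag{9}$$
is nonempty, where the $f_j$ are rational polynomials of degree at most two.

**Theorem 4.1.** *Fix $m\ge3$. From the data in (9) one can construct in polynomial time a complex $H$-even polynomial $P$ of degree $m$ such that*
$$\operatorname{dist}_2(P,\mathcal S)\ge\sigma_{\min}(P(0))=1,$$
*with equality if and only if $\mathcal V\ne\emptyset$. In that case the set of minimal perturbations is homeomorphic to $\mathcal V$. Deciding whether $\operatorname{dist}_2(P,\mathcal S)\le\delta$, given a complex $H$-even $P$ of degree $m$ and a rational $\delta$, is $\exists\mathbb R$-complete.*

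By [1], $\sigma_{\min}(P(0))$ is the level at which the structured pseudospectrum of $P$ reaches the origin. Since no gap is available in this theorem, we need an exact substitute for Lemma 3.4.

**Lemma 4.2.** *Let $A$ be Hermitian of order $k$ with $\|A\|\le1/50$. Let $C(v)$ be Hermitian and analytic on $|v|\le1/2$, with $\|C(v)-I\|\le1/4$. If all zeros of $\det(v^2C(v)-A)$ in $|v|<1/4$ are real, then $A\succeq0$.*

**Proof:** Put $F(v):=v^2C(v)-A$. On $|v|=1/4$ we have $\|F(v)-v^2I\|<1/16$. Hence $\det F$ has $2k$ zeros inside this circle, and $F(\pm1/4)\succ0$.

Cauchy's estimate gives $\|C'(v)\|\le1$ for $|v|\le1/4$. Thus $F'(v)=v(2C+vC')$ is positive definite on $(0,1/4]$ and negative definite on $[-1/4,0)$. Taking the Schur complement onto $\ker F(v)$ shows that a real zero $v\ne0$ has multiplicity $\dim\ker F(v)$. Let $k_+$ be the number of positive eigenvalues of $A$. By monotonicity there are exactly $k_+$ zeros on each side of the origin.

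At the origin, the Schur complement onto $\ker A$ is $v^2$ times a matrix that is positive definite at $v=0$. The multiplicity there is therefore $2\dim\ker A$. If all zeros are real, then $k_++\dim\ker A=k$. ∎

For $y\in\mathcal V$ put $x_y:=2^{-1/2}(1,y^T)^T$. Homogenize the equations in (9), including $\|y\|^2=1$, to real quadratic forms in $x\in\mathbb R^d$, and regard these as Hermitian forms. Add the forms $\operatorname{Im}(\overline{x_a}x_b)$ for all $a<b$, and then the negatives of all the forms. After scaling, we obtain Hermitian matrices $V_1,\ldots,V_r$ of norm at most one such that, for $0\neq x\in\mathbb C^d$,
$$x^HV_jx=0\ \text{ for all }j\iff x\text{ is a multiple of }x_y\text{ for some }y\in\mathcal V.\tag{10}$$
Write $V_j=B_j^HGB_j$, where
$$G:=\begin{bmatrix}0&I_d\\I_d&0\end{bmatrix},\qquad B_j:=\begin{bmatrix}I_d\\V_j/2\end{bmatrix}.\tag{11}$$

Let $\tau>0$ be a sufficiently small rational absolute constant, and put $c_0:=1/(2-4\tau^2)$. We take the following blocks, all with $w_\beta=\tau$:

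* at $\theta=1$ and at $\theta=3$, a block with $(c_\beta,G_\beta,B_\beta)=(0,I_d,I_d)$;
* at $\theta=2$, a block with $(c_\beta,G_\beta,B_\beta)=(c_0,1,e_1^T)$;
* at $\theta=3+j$, for $1\le j\le r$, a block with $(c_\beta,G_\beta,B_\beta)=(0,G,B_j)$.

For this family,
$$\Phi(s)=\tau^2\Big[\frac{I}{(s-1)^2}+\frac{I}{(s-3)^2}+\frac{e_1e_1^T}{(s-2)^2+c_0\tau^2}+\sum_{j=1}^r\frac{V_j}{(s-3-j)^2}\Big].\tag{12}$$

**Proposition 4.3.** *Let $X$ be Hermitian with $\|X\|\le1$. Then $Q-BXB^H$ is stable if and only if $X=x_yx_y^T$ for some $y\in\mathcal V$.*

**Proof:** Suppose that $Q-BXB^H$ is stable. Let $\theta$ be $1$ or $3+j$, and write $s=\theta+10\tau v$ with $|v|\le1/2$. Then $\Phi=V/(100v^2)+\Gamma$, where $V$ is $I$ or $V_j$ respectively. The function $\Gamma$ is Hermitian and analytic, and its norm is at most an absolute constant times $\tau^2$.

For $\theta=1$ put $C(v):=(I+100v^2\Gamma)^{-1}$. Then
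$$v^2(I-X\Phi)=\big(v^2C(v)-X/100\big)C(v)^{-1}.$$
By (2) and Lemma 4.2, $X\succeq0$. For $\theta=3+j$ we may now write
$$v^{2d}\det(I-X\Phi)=\det\big(v^2(I-X^{1/2}\Gamma X^{1/2})-X^{1/2}V_jX^{1/2}/100\big).$$
Lemma 4.2 gives $X^{1/2}V_jX^{1/2}\succeq0$. As the list of forms is closed under negation, all these matrices vanish.

By (10), every nonzero vector in the range of $X$ is a multiple of some $x_y$. The range cannot contain two independent real vectors $x$ and $x'$, because $x+ix'$ is not a multiple of a real vector. Hence either $X=0$, in which case we put $\rho:=0$, or $X=\rho x_yx_y^T$ with $y\in\mathcal V$ and $0<\rho\le1$.

For any $X$ of this kind, (2) and (12) show that $\det(Q-BXB^H)$ is the product of a nonzero polynomial with real zeros and $g((s-2)^2)$, where
$$g(u):=(1-u)^2(u+c_0\tau^2)\Big(1-\rho\tau^2\Big[\frac{2(1+u)}{(1-u)^2}+\frac1{2(u+c_0\tau^2)}\Big]\Big).$$
This is a monic cubic, and our choice of $c_0$ gives $g(0)=c_0\tau^2(1-\rho)$.

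If $\rho<1$, then $g$ has a negative zero, so $Q-BXB^H$ is not stable. If $\rho=1$, then $g(0)=0$, $g(1/4)>0$ and $g(1)<0$. All three zeros of $g$ are then nonnegative, and $Q-BXB^H$ is stable. ∎

**Lemma 4.4.** *Let $D_0$ be a nonsingular Hermitian matrix, and suppose that $\Phi_0:=B^HD_0^{-1}B$ is nonsingular. One can compute in polynomial time a nonsingular $T$ such that*
$$T^HB=\begin{bmatrix}I\\0\end{bmatrix},\qquad T^HD_0T=\operatorname{diag}(\Phi_0^{-1},\Lambda),$$
*where $\Lambda$ is real and diagonal, with diagonal entries of modulus at least $4$.*

**Proof:** Take $T=[T_1\ \ T_2]$, where $T_1:=D_0^{-1}B\Phi_0^{-1}$ and the columns of $T_2$ are a basis of $\ker B^H$. Then $B^HT_1=I$, so $T$ is nonsingular. Also $T_1^HD_0T_1=\Phi_0^{-1}$ and $T_1^HD_0T_2=0$. Diagonalize the nonsingular matrix $T_2^HD_0T_2$ by symmetric Gaussian elimination, and scale the columns of $T_2$. ∎

The next result forces every admissible perturbation to be constant and to have prescribed values outside its leading block.

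**Proposition 4.5.** *Let $M(\omega)$ be a Hermitian polynomial of order $d+f$, with $f\ge1$, and of degree at most $m-2$. Assume that $M(0)=\operatorname{diag}(K,\Lambda)$, where $K\succeq4I_d$ and $\Lambda$ is as in Lemma 4.4. Choose $0<\rho\le1/2$ such that $\|M(\omega)-M(0)\|\le1$ for $|\omega|\le\rho$. Set*
$$\Sigma:=\operatorname{sign}\Lambda,\qquad W(\omega):=\operatorname{diag}\big(I_d,(2\omega/\rho)I_f\big),\qquad P:=WMW+\operatorname{diag}(0,\Sigma).$$
*Let $\Delta$ be a Hermitian polynomial of degree at most $m$ with $|\!|\!|\Delta|\!|\!|_2\le1$. Then $P+\Delta$ is a limit of stable Hermitian polynomials of degree at most $m$ if and only if $\Delta=-\operatorname{diag}(X,\Sigma)$, where $X$ is a constant Hermitian matrix, $\|X\|\le1$, and $M-\operatorname{diag}(X,0)$ is stable.*

**Proof:** If $\Delta=-\operatorname{diag}(X,\Sigma)$, then
$$P+\Delta=W\big(M-\operatorname{diag}(X,0)\big)W.\tag{13}$$
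This proves sufficiency.

For necessity, we first count the eigenvalues near the origin. By (1), $\|\Delta(\omega)\|\le1+|\omega|^2$ for $|\omega|\le1/2$. On the circle $|\omega|=\rho$ it follows that
$$\|W^{-1}(P+\Delta)W^{-1}-M(0)\|\le1+\tfrac14+\tfrac54<4\le\sigma_{\min}(M(0)).$$
By Rouché's theorem, $\det(P+\Delta)$ has exactly $2f$ zeros in $|\omega|<\rho$, as does $\det(WM(0)W)$. In particular, it does not vanish identically. By Hurwitz's theorem, $P+\Delta$ is stable.

Next let $\omega\in[-\rho,\rho]$. The unitary matrix $\operatorname{diag}(I,\Sigma)$ commutes with $W$, and the Hermitian part of $\operatorname{diag}(I,\Sigma)M(\omega)$ is at least $3I$. The Hermitian part of $\operatorname{diag}(I,\Sigma)P(\omega)$ is therefore at least
$$3W^2+\operatorname{diag}(0,I)\succeq(1+2\omega^2)I.$$
Consequently
$$\sigma_{\min}(P(\omega)+\Delta(\omega))\ge\omega^2.\tag{14}$$
Thus all $2f$ zeros lie at the origin.

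Let $k:=\dim\ker(P(0)+\Delta(0))$. Only $k$ singular values of $P(\omega)+\Delta(\omega)$ tend to zero as $\omega\to0$. By (14), the determinant vanishes to order at most $2k$. Hence $k\ge f$.

Every vector $v$ in this kernel satisfies $\|P(0)v\|=\|\Delta(0)v\|\le\|v\|$. Since $P(0)=\operatorname{diag}(K,\Sigma)$, the first $d$ entries of $v$ vanish. The kernel is therefore the span of the last $f$ coordinate vectors. As $\Delta(0)$ is Hermitian, it has the form $-\operatorname{diag}(X,\Sigma)$. Its norm is at least one, so $\|X\|\le1$ and all other coefficients of $\Delta$ vanish. Finally, (13) shows that $M-\operatorname{diag}(X,0)$ is stable. ∎

**Proof of Theorem 4.1:** Let $D$ and $\widehat B$ be given by (3) for the family of blocks in (12). Since $\sum_j(3+j)^{-2}<1/3$, we have $0\prec\Phi(0)\preceq I/4$ for small $\tau$. Moreover, $\widehat B^HD(0)^{-1}\widehat B=\Phi(0)$. Apply Lemma 4.4 to $D(0)$ and $\widehat B$, and set
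$$M(\omega):=\operatorname{diag}\big(T^HD(\omega)T,\ 4(1-\omega)^{m-2}\big).$$
Then $M-\operatorname{diag}(X,0)$ is stable if and only if $Q-BXB^H$ is stable.

Construct $P$ as in Proposition 4.5, with a rational $\rho$ of polynomial length. It has degree $m$, and $\sigma_{\min}(P(0))=1$. By Propositions 4.3 and 4.5, the perturbations of norm at most one that take $P$ into the closure of the stable polynomials are exactly
$$-\operatorname{diag}(x_yx_y^T,\Sigma),\qquad y\in\mathcal V.$$
Each has norm one, and the parametrization by $y$ is a homeomorphism. Since the distance to a closed set is attained, the first assertions follow on substituting $\omega=-iz$. In particular, the decision problem is $\exists\mathbb R$-hard.

For membership in $\exists\mathbb R$, note that a Hermitian polynomial of order $n$ and degree at most $m$ is stable exactly when its determinant equals $\prod_{j=1}^{mn}(a_j\omega+b_j)$ for some real pairs $(a_j,b_j)\ne(0,0)$. This identity can be checked at $mn+1$ points by arithmetic circuits of polynomial size. Also, $\|A\|\le\kappa$ with $\kappa\ge0$ holds exactly when $\kappa^2I-A^HA=C^HC$ for some $C$.

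Thus $\operatorname{dist}_2(P,\mathcal S)\le\delta$ means that an existential formula of polynomial size, expressing stabilization at cost at most $\delta+\epsilon$, holds for all sufficiently small $\epsilon>0$. Sentences of this form reduce in polynomial time to existential sentences [6, section 9]. ∎

## 5. Removal of purely imaginary eigenvalues

Let $\mathcal N$ be the set of $H$-even pencils with nonsingular leading coefficient and no purely imaginary eigenvalue. Thus infinity is counted as a point of the axis. We define $\operatorname{dist}_F(P,\mathcal N)$ and minimal perturbations as before, and again work with Hermitian pencils. The set $\mathcal N$ is empty when the order is odd.

A subspace is *isotropic* for a pencil if the compressions of both coefficients to it vanish. The following fact is essentially known; compare the treatment of higher rank numerical ranges in [10]. We include its short proof.

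**Lemma 5.1.** *A Hermitian pencil of order $2n$ belongs to $\overline{\mathcal N}$ if and only if it has an isotropic subspace of dimension $n$. If such a pencil is regular, all real zeros of its determinant have even multiplicity.*

**Proof:** Let $\omega L_1+L_0\in\mathcal N$. Exactly $n$ of its eigenvalues lie in the upper half-plane. Hence $L_0Z=-L_1ZA$, where $Z$ has $n$ independent columns and the spectrum of $A$ lies in that half-plane. Since $Z^HL_0Z$ is Hermitian, $A^H(Z^HL_1Z)=(Z^HL_1Z)A$. The spectra of $A$ and $A^H$ are disjoint, so $Z^HL_1Z=0$ and $Z^HL_0Z=0$. The existence of an isotropic subspace passes to limits by compactness.

Conversely, a pencil with such a subspace is unitarily congruent to
$$\begin{bmatrix}0&\omega C_1^H+C_0^H\\ \omega C_1+C_0&*\end{bmatrix}.$$
For real $\omega$ its determinant is $(-1)^n|\det(\omega C_1+C_0)|^2$. This proves the assertion on multiplicities. An arbitrarily small complex perturbation of $C_0$ and $C_1$ makes $C_1$ nonsingular and removes all real zeros. ∎

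**Theorem 5.2.** *From the data in (9) one can construct in polynomial time a complex $H$-even pencil $P$ such that*
$$\operatorname{dist}_F(P,\mathcal N)\ge\sigma_{\min}(P(0))=1,$$
*with equality if and only if $\mathcal V\ne\emptyset$. In that case the set of minimal perturbations is homeomorphic to $\mathcal V$. Deciding whether $\operatorname{dist}_F(P,\mathcal N)\le\delta$, given a complex $H$-even pencil $P$ and a rational $\delta$, is $\exists\mathbb R$-complete.*

**Proof:** Membership in $\exists\mathbb R$ follows from Lemma 5.1. For the construction we use $V_j$, $G$ and $B_j$ from (10) and (11). Let $D(s)$ now be the block diagonal pencil with blocks
$$2(s-1)I_d,\quad-2(s+1)I_d,\quad-(s-1)I_{d-1},\quad(s+1)I_{d-1},$$
followed by $(s-j-1)G$ and $(s+j+1)G$ for $j=1,\ldots,r$. Let $B$ have the corresponding block rows $I_d,I_d,0,0$, followed by two copies of each $B_j$.

The order of $D$ is $2n$ with $n=2d-1+2rd$, and $D(0)$ has $n+1$ negative eigenvalues. Furthermore,
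$$\Phi(s):=B^HD(s)^{-1}B=\frac{I}{s^2-1}+\sum_{j=1}^r\frac{2sV_j}{s^2-(j+1)^2},\qquad\Phi(0)=-I.$$
Take $T$ from Lemma 4.4 and put $P:=T^HDT$, so that $P(0)=\operatorname{diag}(-I_d,\Lambda)$.

Suppose that $|\!|\!|\Delta|\!|\!|_F\le1$ and $P+\Delta\in\overline{\mathcal N}$. An isotropic subspace of dimension $n$ meets the negative spectral subspace of $P(0)$. A unit vector $v$ in the intersection satisfies
$$1\le-v^HP(0)v=v^H\Delta(0)v\le\|\Delta(0)\|_F\le1.$$
Equality forces $v=(x^T,0)^T$ with $x\in\mathbb C^d$, and it forces $\Delta$ to be the constant matrix $vv^H$. Hence
$$\det(P+\Delta)=|\det T|^2\,(1+x^H\Phi x)\det D.$$
If $x^HV_jx\neq0$, this polynomial has a zero of odd multiplicity $2d-1$ at $s=j+1$, contrary to Lemma 5.1. By (10), it follows that $\Delta=\operatorname{diag}(x_yx_y^T,0)$ for some $y\in\mathcal V$.

Conversely, let $x=x_y$ and $b:=Bx$. We construct an isotropic subspace of dimension $n$ for $D+bb^H$. Let $U$ be a linear isometry of $x^\perp$ onto $\mathbb C^{d-1}$. In the first four blocks take the vectors
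$$(u,0,\sqrt2\,Uu,0),\qquad(0,u,0,\sqrt2\,Uu),\qquad u\in x^\perp.$$
The vector $GB_jx$ is isotropic for $G$, because $x^HV_jx=0$. In each of the two blocks belonging to $j$, take a $d$-dimensional subspace that contains $GB_jx$ and is isotropic for $G$. Such a subspace is orthogonal to $B_jx$.

These choices span a subspace of dimension $n-1$ that is isotropic for $D$ and orthogonal to $b$. The vector $v:=(x,x,0,\ldots,0)$ is independent of this subspace and $D(s)$-orthogonal to it. Finally, $v^H(D(s)+bb^H)v=-4+4=0$. Adjoining $v$ gives the required subspace.

Thus the perturbations of norm at most one that take $P$ into $\overline{\mathcal N}$ are exactly the matrices $\operatorname{diag}(x_yx_y^T,0)$ with $y\in\mathcal V$. The theorem follows. ∎

Multiplication by $i$ is an isometry between $H$-even and $H$-odd polynomials, and between Hermitian and skew-Hermitian polynomials. Together with the substitution $z=i\omega$, it transfers all our results for complex perturbations to these structures, with the real axis replacing the imaginary axis in the last two cases.

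**Conclusion.** The cost of placing one eigenvalue of an $H$-even polynomial at a given point of the imaginary axis is a scaled singular value. We have shown that the cost of placing all eigenvalues on the axis is NP-hard to approximate within exponential factors, even for real gyroscopic systems. Unless $\mathrm P=\mathrm{NP}$, no quantity computable in polynomial time, from pseudospectra or otherwise, estimates this cost within such factors for all systems. We have also shown that both problems of [1] are $\exists\mathbb R$-complete for complex data: stabilization in the spectral norm for fixed degree at least three, and removal in the Frobenius norm for pencils. We have not determined whether exact stabilization is $\exists\mathbb R$-hard for degrees one and two or in the Frobenius norm, nor whether the exponent $1/2$ in Theorem 3.1 can be lowered.
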